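\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\GPFP}{\operatorname{GPFP}}

\begin{document}

\title{\bf Free infinite divisibility for powers of generalized power distributions with free Poisson term: the exponents that work for all supports and coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X$ have density proportional to $\sqrt{(b-x)(x-a)}\sum_{k=1}^N\alpha_kx^{-1-l_k}$ on $(a,b)$, where $0<a<b$, $\alpha_k>0$ and $l_1<\dots<l_N$. Morishita and Ueda proved that $X^r$ is freely infinitely divisible (FID) when $l_1\ge0$, $l_N-l_1\le1$ and $r\ge1$. For arbitrary real $l_k$ and $r$, we prove that $X^r$ is FID for all $a,b,\alpha$ if and only if
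\[
\max\{l_1+r,\ 1-l_N-r\}\ge\max\{1,\ |r|,\ l_N-l_1\},
\]
where $X^r$ is replaced by $\log X$ for $r=0$. The proof rests on a criterion for densities with two square root edges and a weight that is holomorphic in both half-planes: they are FID for all positions of the edges exactly when the inverses of certain explicit functions are Pick functions. We also prove that, for a standard semicircular element $S$, each $u>2$ and $r\ne0$, the power $(S+u)^r$ is FID if and only if $r\le1$.
\end{abstract}

\section{Introduction}

In classical probability theory, a power of a positive random variable rarely has a usable characteristic function. Infinite divisibility of powers is therefore proved through classes defined by analytic properties of the density. A well-known example is Bondesson's class of hyperbolically completely monotone densities. Its members are infinitely divisible, and it is stable under $X\mapsto X^r$ for $|r|\ge1$ (see \cite{B92}).

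In free probability theory, the Voiculescu transform causes the same difficulty. Belinschi, Bo\.zejko, Lehner and Speicher \cite{BBLS11} showed that the normal law is freely infinitely divisible (FID) by continuing its Cauchy transform to the lower half-plane. Arizmendi and Hasebe \cite{AH13} isolated the subclass UI of FID laws which underlies this method. Hasebe applied it to beta distributions \cite{Has14} and to powers of random variables \cite{Has16}. In particular, $X^r$ is in UI for $r\le0$ and for $r\ge1$ when $X$ is free Poisson with no atom at $0$. In the negative direction, Eisenbaum \cite{E12} showed that $(S+u)^2$ is not FID for a standard semicircular element $S$ and $u\ne0$.

Morishita and Ueda \cite{MU} introduced the \emph{generalized power distributions with free Poisson term}
\begin{equation}\label{GPFP}
\GPFP(a,b,N,\alpha,l):=C\,\frac{\sqrt{(b-x)(x-a)}}{x}\sum_{k=1}^N\frac{\alpha_k}{x^{l_k}}\,1_{(a,b)}(x)\,dx .
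\end{equation}
Here $0<a<b$, $\alpha\in(0,\infty)^N$, $l_1<\dots<l_N$ are real, and we write the normalizing constant $C$ separately from $\alpha$. The family contains free Poisson laws, the free generalized inverse Gaussian laws studied in \cite{HS}, and shifted semicircle laws. The main theorem \cite[Theorem 4.1]{MU} says that $X^r$ is in UI if $X$ follows \eqref{GPFP} and
\begin{equation}\label{old}
l_1\ge0,\qquad l_N-l_1\le1,\qquad r\ge1 .
\end{equation}
The same holds for $0\le l_1\le l_N\le1$ and $r\le-1$ by \cite[Corollary 4.2]{MU}. Using Hankel determinants, these authors also found non-FID examples with $l=(1,2)$, $r=-1$ and with $l=(0,2)$, $r=1$. (For recent work on Hankel obstructions for beta laws, see \cite{Yu}.) We know of no later extension of \eqref{old}.

In this paper, we find all pairs $(l,r)$ for which the conclusion of their theorem holds. Write $X^{[r]}:=X^r$ for $r\ne0$ and $X^{[0]}:=\log X$, and consider the condition
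\begin{equation}\label{star}
\max\{l_1+r,\ 1-l_N-r\}\ \ge\ \max\{1,\ |r|,\ l_N-l_1\}.
\end{equation}
For $X$ following \eqref{GPFP}, we prove the following.
\begin{itemize}
\item[(i)] If \eqref{star} holds, then $X^{[r]}$ is in UI for all $a,b,\alpha$ (Theorem \ref{suff}).
\item[(ii)] If \eqref{star} fails, then $X^{[r]}$ is not FID for some $a,b,\alpha$ (Theorem \ref{main}).
\item[(iii)] If $l_N<0$ and $r>(1-l_1)/2$, or if $l_1>1$ and $r<-l_N/2$, then $X^r$ is not FID for any $a,b,\alpha$ (Theorem \ref{never}).
\end{itemize}
For $l_1\ge0$ and $r>0$, condition \eqref{star} reads $r\ge\max\{1-l_1,\,l_N-2l_1\}$. Thus the width $l_N-l_1$ may be arbitrarily large, and powers $r<1$ are allowed. Condition \eqref{star} also admits negative $l_k$, so each of the three restrictions in \eqref{old} is relaxed. By (i) and (iii), for each $u>2$ and $r\neq0$, the variable $(S+u)^r$ is FID exactly when $r\le1$. The range $r\le-1$ was obtained in \cite{MU}, and the case $r=2$ in \cite{E12}.

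We use Hasebe's formula for the continued Cauchy transform \cite{Has14}, and we count its preimages as in \cite{BH13,Has16,MU}. Those papers do the counting along an explicit contour. Our new step is to shrink the support to a point. We show that, for a fixed holomorphic weight, free infinite divisibility for all supports is decided by arbitrarily short supports, where it becomes the Pick property of the inverse of an explicit function (Corollary \ref{crit}).

Section 2 collects the tools. Section 3 proves a sufficient condition for the UI property. Section 4 proves (i) and gives examples. Section 5 proves the converse of the condition of Section 3, and then (ii) and (iii).

\section{Preliminaries}

\subsection{Notations}
\begin{itemize}
\item $\C^+$ and $\C^-$ are the open upper and lower half-planes. Powers, $\log$ and $\arg$ take principal values.
\item We write $X\sim\mu$ if $X$ has law $\mu$, and $X\sim$ UI or $X\sim$ FID if its law is in that class.
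\item $\R^N_<:=\{l\in\R^N:l_1<\dots<l_N\}$.
\item $\Sigma_r:=\{\tau\in\C:0<\Im\tau<\pi/r\}$ for $r>0$, and $\Sigma_0:=\C^+$.
\item For real $A<B$, $Q_{A,B}(v)$ is the holomorphic square root of $(v-A)(v-B)$ on $\C\setminus[A,B]$ with $Q_{A,B}(v)/v\to1$ at infinity.
\item Solutions of holomorphic equations are counted with multiplicity.
\end{itemize}

\subsection{Pick functions}
Let $K$ be holomorphic near $x_0\in\R$ and real on the real axis. We say that $K$ has the \emph{Pick property} if its restriction to a small upper half-disc about $x_0$ extends to a holomorphic map $\C^+\to\C^+$. By reflection it then also extends to a map $\C^-\to\C^-$. We keep the symbol $K$ for the extensions. The following standard facts come from the identity theorem, the Nevanlinna representation and Montel's theorem (see \cite{D74}).
\begin{itemize}
\item[(P1)] If $K$ has the Pick property and continues real analytically along an open interval $L\ni x_0$, then these continuations form one holomorphic function on $\C^+\cup L\cup\C^-$. If $L=\R$, then $K$ is affine.
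\item[(P2)] Suppose that functions $K_j$ with the Pick property are holomorphic on a fixed disc about $x_0$ and converge uniformly there to a nonconstant function $K$. Then $K$ has the Pick property, and $K_j\to K$ locally uniformly on $\C^\pm$.
\end{itemize}

\subsection{Analytic tools in free probability theory}
For an integrable real function $f$ supported in a compact interval $J$, put
\[
\tilde G(z):=\int_\R\frac{f(x)}{z-x}\,dx .
\]
If $f$ is H\"older continuous of order $\theta\in(0,1)$ on $\R$, then by the Plemelj--Privalov theorem (see \cite{M53}), $\tilde G$ extends continuously to each closed half-plane, and
\begin{equation}\label{Plemelj}
\Im\tilde G(x\pm i0)=\mp\pi f(x),\qquad \sup_{\C\setminus\R}|\tilde G|\le C_{J,\theta}\|f\|_{C^\theta}.
\end{equation}
The two boundary values are complex conjugates of each other.

Suppose that $f\ge0$ has mass $M>0$, and let $\mu(dx)=M^{-1}f(x)\,dx$. The inverse of $\tilde G$ near infinity has the form
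\begin{equation}\label{inverse}
G^{-1}(\omega)=\frac M\omega+R(\omega),
\end{equation}
with $R$ holomorphic near $0$. The measure $\mu$ is called FID if it has a free convolution root of every order. By \cite[Theorem 5.10]{BV93}, this holds if and only if $R$ extends holomorphically to $\C^-$ with $\Im R\le0$. In that case $G^{-1}(\tilde G(z))=z$ on $\C^+$ by the identity theorem.

\subsection{Univalent inverse Cauchy transform}
A probability measure is in the class UI if the inverse of its Cauchy transform, initially defined near $0$ in a cone of $\C^-$, extends to a univalent function on $\C^-$. For $\mu$ as above, this means that \eqref{inverse} has such an extension.

\begin{lemma}[{\cite[Proposition 5.2 and p.~2763]{AH13}}]\label{UI}
The class UI is weakly closed and is contained in the class FID.
\end{lemma}

\section{UI property}

Let $I\subset\R$ be an open interval. Throughout this section we assume:
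\begin{itemize}
\item[{\bf(H)}] $\psi$ and $w$ are holomorphic on $\C^+\cup I\cup\C^-$ and real on $I$, with $\psi'>0$ and $w>0$ on $I$.
\end{itemize}
For $a<b$ in $I$, let $\mu_{a,b}$ be the probability measure with density proportional to
\[
f_{a,b}(x):=\frac1{2\pi}\sqrt{(\psi(b)-\psi(x))(\psi(x)-\psi(a))}\;w(x)\,1_{(a,b)}(x),
\]
and let $\tilde G_{a,b}$ be the Cauchy transform of the unnormalized density $f_{a,b}$. For $c\in I$ put
\[
\Psi_c(z):=(\psi(z)-\psi(c))\,w(z).
\]
Since $\Psi_c(c)=0$ and $\Psi_c'(c)>0$, the function $\Psi_c$ has a local inverse $K_c$ with $K_c(0)=c$. Finally put
\begin{align*}
V_{a,b}&:=\{z\in\C^-:\psi(z)\notin[\psi(a),\psi(b)]\},\\
H_{a,b}(z)&:=Q_{\psi(a),\psi(b)}(\psi(z))\,w(z),\qquad z\in V_{a,b}.
\end{align*}
Note that $H_{a,b}^2=\Psi_a\Psi_b$. Part (2) of the next lemma is the continuation formula of \cite[Proposition 4.1]{Has14} in our setting.

\begin{lemma}\label{cont}
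Let $a<b$ range over a compact interval $J\subset I$.

(1) The functions $\tilde G_{a,b}$ are uniformly bounded, depend continuously on $a,b$ in the supremum norm, and tend to $0$ uniformly as $b-a\to0$.

(2) The restriction of $\tilde G_{a,b}$ to $\C^+$ extends to a holomorphic function $G_{a,b}$ on $D_{a,b}:=\C^+\cup(a,b)\cup V_{a,b}$, with
\[
G_{a,b}=\tilde G_{a,b}+H_{a,b}\quad\text{on }V_{a,b}.
\]
The set of triples $(a,b,z)$ with $z\in D_{a,b}$ is relatively open, and $G_{a,b}(z)$ is continuous on it.
\end{lemma}

\begin{proof}
Put $f_{a,a}:=0$. The functions $f_{a,b}^2$ are uniformly Lipschitz on $\R$ and depend continuously on $a\le b$ in the supremum norm. So $f_{a,b}$ is bounded in $C^{1/2}$ and continuous in the supremum norm, hence continuous in $C^{1/4}$. Now (1) follows from \eqref{Plemelj}.

Near $x\in(a,b)$, the sign of $\Im\psi(z)$ is that of $\Im z$. Hence $V_{a,b}$ contains a lower half-disc about $x$ which does not depend on $a,b$, and
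\[
H_{a,b}(x-i0)=-2\pi if_{a,b}(x)=\tilde G_{a,b}(x+i0)-\tilde G_{a,b}(x-i0).
\]
Morera's theorem and (1) give (2).
\end{proof}

The next lemma shows that, at each point, $H_{a,b}$ is a positive multiple of one of the functions $\Psi_c$.

\begin{lemma}\label{bisector}
For $z\in\C^-\cup I$, define $c=c_{a,b}(z)\in[a,b]$ by
\[
\psi(c)=\frac{\rho_2\,\psi(a)+\rho_1\,\psi(b)}{\rho_1+\rho_2},\qquad
\rho_1:=|\psi(z)-\psi(a)|,\quad \rho_2:=|\psi(z)-\psi(b)|.
\]
Then $c$ is continuous in $(a,b,z)$. If $\psi(z)\in[\psi(a),\psi(b)]$, then $\psi(c)=\psi(z)$. If $z\in V_{a,b}$, then
\[
\Psi_c(z)=t\,H_{a,b}(z)\quad\text{for some }t\in(0,1].
\]
\end{lemma}

\begin{proof}
The first two assertions are immediate from the definition. Let $z\in V_{a,b}$. We can write $\psi(z)-\psi(a)=\rho_1e^{i\phi_1}$ and $\psi(z)-\psi(b)=\rho_2e^{i\phi_2}$ with $|\phi_1-\phi_2|<\pi$. Since $Q_{A,B}(v)=(v-B)\big(\frac{v-A}{v-B}\big)^{1/2}$, we have $Q_{\psi(a),\psi(b)}(\psi(z))=\sqrt{\rho_1\rho_2}\,e^{i(\phi_1+\phi_2)/2}$. On the other hand,
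\[
\psi(z)-\psi(c)=\frac{\rho_1\rho_2}{\rho_1+\rho_2}\,(e^{i\phi_1}+e^{i\phi_2}).
\]
So we may take $t=\frac{2\sqrt{\rho_1\rho_2}}{\rho_1+\rho_2}\cos\frac{\phi_1-\phi_2}2$.
\end{proof}

Geometrically, $\psi(c)$ is the foot of the angle bisector from $\psi(z)$ in the triangle with vertices $\psi(z),\psi(a),\psi(b)$.

\begin{theorem}\label{global}
Assume (H), and let $J\subset I$ be a compact interval. If $K_c$ has the Pick property for every $c\in J$, then $\mu_{a,b}\in$ UI for all $a<b$ in $J$.
\end{theorem}

\begin{proof}
By the implicit function theorem and compactness, there is $\rho>0$ such that $K_c(\zeta)$ is holomorphic in $|\zeta|<\rho$ and jointly continuous there for $c\in J$. Moreover $K_c(\Psi_c(z))=z$ when $|z-c|$ is small, uniformly in $c\in J$. By (P2),
\begin{equation}\label{Kcont}
(c,\zeta)\mapsto K_c(\zeta)\quad\text{is continuous on }J\times(\C^-\cup\{|\zeta|<\rho\}).
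\end{equation}
The identity theorem gives $\Psi_c(K_c(\zeta))=\zeta$ on $\C^-$. Therefore
\begin{equation}\label{Kinv}
z=K_c(\Psi_c(z))\quad\text{and}\quad\Psi_c'(z)\ne0\qquad\text{for }z\in K_c(\C^-).
\end{equation}
For $a<b$ in $J$, define
\[
U_{a,b}:=\C^+\cup(a,b)\cup\big\{z\in V_{a,b}:\ \Im G_{a,b}(z)<0,\ z\in K_{c_{a,b}(z)}(\C^-)\big\}.
\]
Then $G_{a,b}(U_{a,b})\subset\C^-$. We show that $U_{a,b}$ is open and that $G_{a,b}:U_{a,b}\to\C^-$ is a bijection. Its inverse is then the univalent extension required for UI. For a sequence $(a_j,b_j)$ we abbreviate $G_j:=G_{a_j,b_j}$, and similarly for other symbols.

\medskip
\emph{Step 1: the set of triples $(a,b,z)$ with $z\in U_{a,b}$ is relatively open.}
This is clear at triples with $z\in\C^+$. At triples with $z\in\C^-$, it follows from Lemma \ref{cont}, the continuity of $c_{a,b}(z)$, \eqref{Kcont} and Hurwitz's theorem.

Let $z\in(a,b)$, so that $c_{a,b}(z)=z$. Let $(a',b',z')$ be close to $(a,b,z)$ with $z'\in\C^-$. By Lemma \ref{cont}, $z'\in V_{a',b'}$ and $\Im G_{a',b'}(z')<0$. The point $c':=c_{a',b'}(z')$ is close to $z'$, so $z'=K_{c'}(\Psi_{c'}(z'))$. Since $K_{c'}$ preserves $\C^+$ and is real on the real axis near $0$, we have $\Psi_{c'}(z')\in\C^-$. Thus $z'\in U_{a',b'}$.

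\medskip
\emph{Step 2: if $a_j\to a$, $b_j\to b$ with $a<b$, $z_j\in U_j$ and $G_j(z_j)\to\omega\in\C^-$, then a subsequence of $(z_j)$ converges to a point of $U_{a,b}$.}
Suppose first that $\Im z_j\ge0$ along a subsequence. This subsequence is bounded because $\omega\ne0$. At a limit point $z$, the value of $\tilde G_{a,b}$ taken from above is $\omega\notin\R$. Hence $z\in\C^+\cup(a,b)$.

Suppose now that $z_j\in\C^-$ for all $j$. The sequence $H_j(z_j)=G_j(z_j)-\tilde G_j(z_j)$ is bounded. Its imaginary part is at most $\Im G_j(z_j)$, because $\Im\tilde G_j>0$ on $\C^-$. Let $c_j$ and $t_j$ be the numbers attached to $(a_j,b_j,z_j)$ by Lemma \ref{bisector}. Passing to a subsequence, we may assume that
\[
H_j(z_j)\to\eta\in\C^-,\qquad c_j\to c\in[a,b],\qquad t_j\to t\in[0,1].
\]
By \eqref{Kinv} and \eqref{Kcont},
\begin{equation}\label{key}
z_j=K_{c_j}\big(t_jH_j(z_j)\big)\longrightarrow z:=K_c(t\eta).
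\end{equation}
If $t=0$, then $z=c$ and $\Psi_a(c)\Psi_b(c)=\eta^2\ne0$, so $z\in(a,b)$. If $t>0$, then $z\in K_c(\C^-)\subset\C^-$, $c=c_{a,b}(z)$ and $\Psi_c(z)=t\eta\ne0$. In particular $\psi(z)\ne\psi(c)$, so $z\in V_{a,b}$ by Lemma \ref{bisector}. Then $G_{a,b}(z)=\omega$, and again $z\in U_{a,b}$.

\medskip
\emph{Step 3: the number $\mathcal N$ of solutions of $G_{a,b}(z)=\omega$ in $U_{a,b}$ is finite and does not depend on $a<b$ in $J$ or on $\omega\in\C^-$.}
By Step 2 the solution set is compact. If it were infinite, it would contain a component of $U_{a,b}$. That component would be both compact and open in $\C$, which is impossible.

Surround the solutions by disjoint closed discs in $U_{a,b}$. For nearby parameters $(a',b',\omega')$, these discs lie in $U_{a',b'}$ by Step 1. They contain the same number of solutions by Hurwitz's theorem, and there are no other solutions by Step 2. So $\mathcal N$ is locally constant on a connected set of parameters.

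\medskip
\emph{Step 4: $\mathcal N=1$.}
We have $\mathcal N\ge1$ since $U_{a,b}$ is nonempty. Fix $\omega\in\C^-$ and an interior point $c$ of $J$, and let $a_j\uparrow c$, $b_j\downarrow c$. Let $z_j\in U_j$ be any solutions of $G_j(z_j)=\omega$. Since $\tilde G_j\to0$ uniformly, $z_j\in\C^-$ for large $j$ and $H_j(z_j)\to\omega$. Along any subsequence with $t_j\to t$, we get $z_j\to z=K_c(t\omega)$ as in \eqref{key}. Then
\[
\omega^2=\lim\Psi_{a_j}(z_j)\Psi_{b_j}(z_j)=\Psi_c(z)^2=t^2\omega^2,
\]
so $t=1$. Thus all solutions tend to $z_*:=K_c(\omega)$.

Since $\Psi_c(z_*)=\omega\ne0$, we have $\psi(z_*)\ne\psi(c)$. So a small disc about $z_*$ lies in $V_j$ for large $j$, and $G_j\to\Psi_c$ uniformly on it. As $\Psi_c'(z_*)\ne0$, Hurwitz's theorem gives $\mathcal N\le1$.
\end{proof}

\section{Free infinite divisibility for powers of GPFP distributions}

Let $X\sim\GPFP(a,b,N,\alpha,l)$. A change of variables gives (see \cite[Remark 4.3]{MU})
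\begin{equation}\label{recip}
X^{-1}\sim\GPFP\big(1/b,\,1/a,\,N,\,(\alpha_N,\dots,\alpha_1),\,l^*\big),\qquad l^*:=(1-l_N,\dots,1-l_1).
\end{equation}
Condition \eqref{star} is invariant under $(l,r)\mapsto(l^*,-r)$, so it is enough to study $r\ge0$. For such $r$, put
\begin{equation}\label{setting}
(I,\psi(z)):=\begin{cases}((0,\infty),\,z^{1/r}),&r>0,\\(\R,\,e^z),&r=0,\end{cases}
\qquad n_k:=1-l_k-r,\qquad w:=\sum_{k=1}^N\alpha_k\psi^{\,n_k-1},
\end{equation}
where $\psi^\lambda$ stands for $z^{\lambda/r}$ or $e^{\lambda z}$ respectively. Then (H) holds. Since $\psi'$ is a constant multiple of $\psi^{1-r}$, the law of $X^{[r]}$ is $\mu_{a^{[r]},\,b^{[r]}}$.

For $n\in\R^N$ with distinct entries and $\beta\in[0,\infty)^N\setminus\{0\}$, define
\[
F_{n,\beta}(\tau):=(1-e^{-\tau})\sum_{k=1}^N\beta_ke^{n_k\tau}.
\]
Let $T_{n,\beta}$ be its local inverse with $T_{n,\beta}(0)=0$. We call $(n,\beta)$ \emph{$r$-admissible} if $T_{n,\beta}$ has the Pick property and $T_{n,\beta}(\C^+)\subset\Sigma_r$.

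\begin{lemma}\label{reduce}
(1) In the setting \eqref{setting}, $K_c$ has the Pick property if and only if $(n,\beta)$ is $r$-admissible, where $\beta_k:=\alpha_k\psi(c)^{n_k}$.

(2) The pair $(n,\beta)$ is $r$-admissible if and only if $(1-n,\beta)$ is, where $1-n:=(1-n_k)_k$.
\end{lemma}

\begin{proof}
(1) For $r>0$ we have $\Psi_c(ce^{r\tau})=F_{n,\beta}(\tau)$ near $\tau=0$, so $K_c=c\exp(rT_{n,\beta})$. The map $\tau\mapsto ce^{r\tau}$ sends $\Sigma_r$ conformally onto $\C^+$, which gives the claim. For $r=0$ we have $K_c=c+T_{n,\beta}$.

(2) We have $F_{1-n,\beta}(\tau)=-F_{n,\beta}(-\tau)$, and hence $T_{1-n,\beta}(\zeta)=-\overline{T_{n,\beta}(-\bar\zeta)}$.
\end{proof}

\begin{lemma}\label{strip}
Let $\beta\in(0,\infty)^N$ and $\nu:=\min_kn_k$. If $\nu\ge1$ and $\max_kn_k\le2\nu$, then $(n,\beta)$ is $\nu$-admissible. If in addition $N=1$, then $\sup_{\C^+}\Im T_{n,\beta}=\pi/\nu$.
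\end{lemma}

\begin{proof}
Write
\[
F(\tau):=F_{n,\beta}(\tau)=(e^\tau-1)\,e^{(\nu-1)\tau}P(\tau),\qquad P(\tau):=\sum_k\beta_ke^{(n_k-\nu)\tau}.
\]
Let $\tau\in\Sigma_\nu$ and $y=\Im\tau$. Then $e^\tau\in\C^+$, and every term of $P(\tau)$ has argument in $[0,\nu y]\subset[0,\pi)$. Hence $F$ has no zero in $\Sigma_\nu$, and
\[
\Theta(\tau):=\arg(e^\tau-1)+(\nu-1)y+\arg P(\tau)
\]
is a continuous argument of $F$ there. Since $\arg P\ge0$ and $\arg(e^\tau-1)>y$,
\begin{equation}\label{theta}
\Theta(\tau)\ge\max\{\arg(e^\tau-1),\ \nu y\}>0 .
\end{equation}
Put $\Omega:=\{\tau\in\Sigma_\nu:\Theta(\tau)<\pi\}$, so that $F(\Omega)\subset\C^+$. For small $\tau\in\C^+$ we have $F(\tau)\in\C^+$ and $\Theta(\tau)<2\pi$. So $\Omega$ contains an upper half-disc about $0$.

Suppose that $\tau_j\in\Omega$, that $F(\tau_j)$ is bounded, and that $\Theta(\tau_j)\le\pi-\varepsilon$ for some $\varepsilon>0$. We claim that a subsequence converges to a point of $\Sigma_\nu\cup[0,\infty)$. Indeed, $\Re\tau_j$ is bounded above, because $|F(\tau)|\to\infty$ uniformly as $\Re\tau\to+\infty$. By \eqref{theta}, $e^{\tau_j}$ has no limit point in $[0,1)$. So $\Re\tau_j$ is bounded below, and $(\tau_j)$ has no limit point in $(-\infty,0)$. Also by \eqref{theta}, $\Im\tau_j\le(\pi-\varepsilon)/\nu$. This proves the claim.

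If $\tau_j\in\Omega$ and $F(\tau_j)\to\zeta\in\C^+$, the claim applies. The limit of the subsequence is not real, since $F$ is real on $\R$, so it belongs to $\Omega$. Thus $F:\Omega\to\C^+$ is proper, and it takes every value the same finite number of times. By the claim, as $t\downarrow0$ the preimages of $it$ tend to the only zero of $F$ in $\Sigma_\nu\cup[0,\infty)$, which is $0$. Since $F$ is injective near $0$, that number is one. The inverse of $F:\Omega\to\C^+$ is the required extension of $T_{n,\beta}$.

If $N=1$ and $0<y<\pi/\nu$, then $\Theta(x+iy)\to\nu y<\pi$ as $x\to+\infty$. So $\Omega=T_{n,\beta}(\C^+)$ contains points with imaginary part $y$.
\end{proof}

\begin{theorem}\label{suff}
Suppose that $l\in\R^N_<$ and $r\in\R$ satisfy \eqref{star}. If $0<a<b$, $\alpha\in(0,\infty)^N$ and $X\sim\GPFP(a,b,N,\alpha,l)$, then $X^{[r]}\sim$ UI.
\end{theorem}

\begin{proof}
By \eqref{recip} we may assume that $r\ge0$. The smallest entries of $n$ and $1-n$ are $1-l_N-r$ and $l_1+r$. In both vectors, the largest and smallest entries differ by $l_N-l_1$. So by \eqref{star}, one of the two vectors satisfies the hypotheses of Lemma \ref{strip} with $\nu\ge r$. Since $\Sigma_\nu\subset\Sigma_r$, Lemma \ref{reduce} shows that every $K_c$ has the Pick property. Now apply Theorem \ref{global}.
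\end{proof}

\begin{corollary}
Let $X\sim\GPFP(a,b,N,\alpha,l)$ with $l_1\ge0$. Then $X^r\sim$ UI for every $r>0$ such that $r\ge\max\{1-l_1,\,l_N-2l_1\}$.
\end{corollary}

\begin{example}\label{ex}
(1) For $l=0$ (free Poisson laws), \eqref{star} means $r\le0$ or $r\ge1$, the range found in \cite[Theorem 3.5]{Has16}. For $l=(0,1)$ (free generalized inverse Gaussian laws), it means $|r|\ge1$, the range found in \cite{MU}.

(2) For $l=(0,2)$, \eqref{star} means $r\ge2$. So the non-FID variables with $l=(0,2)$ constructed in \cite[Section 5]{MU} have squares in UI.

(3) For $r=1$, \eqref{star} holds if and only if either $l_1\ge0$ and $l_N\le2l_1+1$, or $l_N\le-1$ and $l_1\ge2l_N$.

(4) Let $S$ be a standard semicircular element and $u>2$. Then $S+u$ follows a GPFP distribution with $N=1$ and $l=-1$, and \eqref{star} means $r\le1$. In particular $\sqrt{S+u}$ and $\log(S+u)$ are in UI.

(5) Let $Y$ follow the beta distribution with parameters $p>0$ and $3/2$. This law is the weak limit of GPFP distributions with $N=1$, $l=1/2-p$, $b=1$ and $a\downarrow0$. By Lemma \ref{UI}, $Y^{[r]}\sim$ UI if
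\[
r\le\min\Big\{p-\frac12,\ \frac{2p+1}4\Big\},\qquad\text{or if}\quad p\le\frac12\ \text{ and }\ r\ge p+\frac12 .
\]
The ranges in \cite{MU} are $r\le-1$, and $r\ge1$ when $p\le1/2$.
\end{example}

\section{Non free infinite divisibility for powers of GPFP distributions}

We first prove the converse of Theorem \ref{global}.

\begin{theorem}\label{local}
Assume (H) and let $c\in I$. If $K_c$ does not have the Pick property, then $\mu_{c-\varepsilon,c+\varepsilon}$ is not FID for any sufficiently small $\varepsilon>0$.
\end{theorem}

\begin{proof}
Suppose that $\mu_{a_j,b_j}$ is FID, where $a_j=c-\varepsilon_j$, $b_j=c+\varepsilon_j$ and $\varepsilon_j\downarrow0$. Write $M_j/\omega+R_j(\omega)$ for the corresponding functions \eqref{inverse}. Note that $M_j\to0$.

Put $\kappa:=\Psi_c'(c)>0$ and $E(z,x):=\Psi_x(z)/(z-x)$. The function $E$ extends continuously to a neighborhood of $(c,c)$, with $E(c,c)=\kappa$. Choose a disc $W=\{|z-c|<2\delta\}$ on which $\psi$ and $\Psi_c$ are injective and on which, for large $j$,
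\[
E_j(z):=\big(E(z,a_j)E(z,b_j)\big)^{1/2}\quad\text{satisfies}\quad|E_j-\kappa|<\kappa/4 .
\]
Both $\psi$ and $\Psi_c$ map $W^-:=W\cap\C^-$ into $\C^-$, so $W^-\subset V_j$. On $W^-$ we have $H_j=Q_{a_j,b_j}E_j$, because the two sides have the same square and the same boundary values on $(a_j,b_j)$. Since $Q_{a_j,b_j}(c-iy)=-i(y^2+\varepsilon_j^2)^{1/2}$, for $0<y\le\delta$ we obtain
\[
\Im H_j(c-iy)\le-\tfrac34\kappa\varepsilon_j,\qquad
\Im\tilde G_j(c-iy)\le\pi\sup f_j\le\tfrac58\kappa\varepsilon_j .
\]
Hence $\Im G_j<0$ on the segment $[c,c-i\delta]$.

Let $\Delta\subset W^-$ be a closed disc centered at $c-i\delta$. By Lemma \ref{cont}, $G_j\to\Psi_c$ uniformly on $\Delta$. So for large $j$, we have $\Im G_j<0$ on the connected set $\C^+\cup[c,c-i\delta]\cup\Delta$. The identity theorem gives
\[
\frac{M_j}{G_j(z)}+R_j(G_j(z))=z,\qquad z\in\Delta .
\]
The functions $R_j$ satisfy $\Im R_j\le0$ on $\C^-$. They are bounded at the points $G_j(c-i\delta)$, which converge in $\C^-$. By Montel's theorem a subsequence converges locally uniformly to a holomorphic function $R$ with $\Im R\le0$. We have $R(\Psi_c(z))=z$ on $\Delta$, and hence on $W^-$. So $R$ is nonconstant, maps $\C^-$ into $\C^-$, and extends $K_c$. By reflection, $K_c$ has the Pick property.
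\end{proof}

Theorems \ref{global} and \ref{local} and Lemma \ref{UI} give the following criterion.

\begin{corollary}\label{crit}
Under (H), the following are equivalent:
\begin{itemize}
\item[(a)] $\mu_{a,b}$ is FID for all $a<b$ in $I$;
\item[(b)] $\mu_{a,b}\in$ UI for all $a<b$ in $I$;
\item[(c)] $K_c$ has the Pick property for all $c\in I$.
\end{itemize}
\end{corollary}

We can now complete the proof of our main result.

\begin{theorem}\label{main}
Let $l\in\R^N_<$ and $r\in\R$. For $X\sim\GPFP(a,b,N,\alpha,l)$, the following are equivalent:
\begin{itemize}
\item[(a)] $X^{[r]}\sim$ FID for all $0<a<b$ and $\alpha\in(0,\infty)^N$;
\item[(b)] $X^{[r]}\sim$ UI for all $0<a<b$ and $\alpha\in(0,\infty)^N$;
\item[(c)] $\max\{l_1+r,\ 1-l_N-r\}\ge\max\{1,\ |r|,\ l_N-l_1\}$.
\end{itemize}
\end{theorem}

\begin{proof}
By Theorem \ref{suff} and Lemma \ref{UI}, it remains to show that (a) implies (c). By \eqref{recip} we may assume that $r\ge0$. By Corollary \ref{crit} and Lemma \ref{reduce}, $(n,\beta)$ is $r$-admissible for all $\beta\in(0,\infty)^N$. By (P2) and the open mapping theorem, this remains true for all $\beta\in[0,\infty)^N\setminus\{0\}$. So we may test with any nonempty subset of the exponents $n_k$.

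\medskip
\emph{Step 1: either all $n_k\ge1$, or all $n_k\le0$.}
No function $F_{n,\beta}$ can be a bijection of $\R$ with positive derivative. Otherwise $T_{n,\beta}$, and hence $F_{n,\beta}$, would be affine by (P1), whereas a nonconstant linear combination of exponentials is not affine.

If $0<n_k<1$, then $(1-e^{-\tau})e^{n_k\tau}=e^{n_k\tau}-e^{-(1-n_k)\tau}$ is such a bijection. So no $n_k$ lies in $(0,1)$.

Suppose that two of the exponents are $\lambda$ and $1-\lambda'$ with $\lambda,\lambda'\ge1$. Put $g_\lambda(\tau):=(1-e^{-\tau})e^{\lambda\tau}$. Then
\[
g_\lambda'(\tau)=e^{\lambda\tau}+(\lambda-1)e^{(\lambda-1)\tau}(e^\tau-1).
\]
For $\tau\ge0$ this is at least $1$. For $\tau\le0$ it is at least $-(\lambda-1)|\tau|e^{-(\lambda-1)|\tau|}\ge-1/e$. Hence
\[
(1-e^{-\tau})\big(e^{\lambda\tau}+e^{(1-\lambda')\tau}\big)=g_\lambda(\tau)-g_{\lambda'}(-\tau)
\]
has derivative at least $1-1/e$ on $\R$, which is again impossible.

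By Lemma \ref{reduce} (2) we may replace $n$ by $1-n$ if necessary, and so assume that $\nu:=\min_kn_k\ge1$. Then $\nu$ is one of the numbers $l_1+r$ and $1-l_N-r$.

\medskip
\emph{Step 2: $\nu\ge r$.}
Test with the single exponent $\nu$. If $r>0$, the last assertion of Lemma \ref{strip} gives $\pi/\nu\le\pi/r$.

\medskip
\emph{Step 3: $\nu\ge d:=l_N-l_1$.}
Suppose that $d>\nu$. We test with the exponents $\nu$ and $\nu+d$. Put
\[
\Phi(\sigma):=e^{\nu\sigma}+e^{(\nu+d)\sigma},\qquad F_s(\tau):=(1-e^{-\tau})\,\Phi(\tau-s),\quad s>0 .
\]
The local inverse $T_s$ of $F_s$ has the Pick property. The function $F_s$ maps $[0,\infty)$ onto itself with positive derivative. So by (P1), $T_s$ is holomorphic across $[0,\infty)$ and inverts $F_s$ there.

As $s\to\infty$, $F_s(s+\sigma)\to\Phi(\sigma)$ locally uniformly on $\C$. Since $\Phi'(0)>0$, it follows that $T_s-s\to\Phi^{-1}$ uniformly on a disc about $\Phi(0)=2$. By (P2) and (P1), the function $\Phi^{-1}:(0,\infty)\to\R$ extends to a holomorphic function $\sigma(\xi)$ on $\C\setminus(-\infty,0]$. It satisfies $\Phi(\sigma(\xi))=\xi$ there.

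For $\xi>0$, the number $v=e^{d\sigma(\xi)}$ satisfies $v(1+v)^{d/\nu}=\xi^{d/\nu}$, and $v\to0$ as $\xi\downarrow0$. The local inverse of $v\mapsto v(1+v)^{d/\nu}$ at $0$ has the form $x\mapsto xe^{h(x)}$, where $h$ is a convergent power series with real coefficients. Hence
\[
\sigma(\xi)=\frac1\nu\log\xi+\frac1d\,h(\xi^{d/\nu})
\]
for small $\xi>0$, and therefore for all small $\xi\notin(-\infty,0]$.

Since $d>\nu$, the ray $\xi=te^{i\pi\nu/d}$, $t>0$, lies in $\C^+$. On this ray $\xi^{d/\nu}$ is real. So $\Im\sigma(\xi)=\pi/d$ for small $t$, and then for all $t>0$ by real analyticity. With $x=\Re\sigma(\xi)$, the equation $\Phi(\sigma(\xi))=\xi$ becomes
\[
t=e^{\nu x}-e^{(\nu+d)x}.
\]
The right-hand side is less than $1$ for every real $x$. This is a contradiction at $t=1$.

Steps 1--3 give $\nu\ge\max\{1,r,l_N-l_1\}$, and (c) follows.
\end{proof}

\begin{remark}
For $N\le2$, Theorem \ref{main} also holds with $\alpha$ fixed, because dilations of $X$ change the ratio $\alpha_1/\alpha_2$ arbitrarily. For $N\ge3$, special coefficients can do better than \eqref{star}. For example, take $l=(0,1,2)$, $\alpha=(1,2,1)$ and $r=1$. The proof of Lemma \ref{strip} applies to $1-n=(1,2,3)$ with $P(\tau)=(1+e^\tau/c)^2$, using $2\arg(1+e^\tau/c)\ge0$ as the argument of $P$. So these laws are in UI for all $a,b$. For a fixed $\alpha$, the exact condition for all supports is given by Corollary \ref{crit}. We do not classify the individual supports $(a,b)$ when that condition fails, except in the range covered by the next theorem.
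\end{remark}

\begin{theorem}\label{never}
Let $X\sim\GPFP(a,b,N,\alpha,l)$ with arbitrary $0<a<b$ and $\alpha\in(0,\infty)^N$. If $l_N<0$ and $r>(1-l_1)/2$, or if $l_1>1$ and $r<-l_N/2$, then $X^r$ is not FID.
\end{theorem}

\begin{proof}
By \eqref{recip} it suffices to treat the first case. We use the setting \eqref{setting} and put $G:=G_{a^r,b^r}$. Since $r>1/2$, the function $z^{1/r}$ takes no positive value on $\C^-$. So $G$ is holomorphic on $D=\C^+\cup(a^r,b^r)\cup\C^-$. By Lemma \ref{cont},
\[
|G(z)|\le C\Big(1+\sum_k\big(|z|^{(n_k-1)/r}+|z|^{n_k/r}\big)\Big),\qquad z\in\C^-.
\]
The hypotheses say that $-1<(n_k-1)/r<n_k/r<1$ for all $k$. Hence, for some $\theta\in(0,1)$,
\begin{equation}\label{growth}
|G(z)|\le C'\max\{|z|,|z|^{-1}\}^{\theta},\qquad z\in\C^-.
\end{equation}

Suppose that $X^r$ is FID. With the notation \eqref{inverse}, put
\[
z(y):=G^{-1}(-iy),\qquad g(y):=y\Im z(y),\qquad y>0 .
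\]
The Nevanlinna representation of $R$ gives $|z(y)|=O(y)$ as $y\to\infty$, and
\[
g(y)=M-\kappa y^2-\int_\R\frac{y^2}{t^2+y^2}\,\rho(dt)
\]
for some $\kappa\ge0$ and a nonnegative measure $\rho$. So $g$ is nonincreasing. It is also real analytic, and it is positive for small $y$.

As long as $g(y)>0$, analytic continuation gives $G(z(y))=-iy$. Since $G$ is bounded on $\C^+$, the function $g$ has a zero $y_0$. Thus $g$ is nonconstant, hence strictly decreasing. The boundary value of $G$ from above at the real point $z(y_0)$ is $-iy_0\notin\R$, so $z(y_0)\in(a^r,b^r)$. Therefore the whole curve $z(y)$ lies in $D$, and $G(z(y))=-iy$ for all $y>0$.

For $y\ge2y_0$ we have $z(y)\in\C^-$ and $|z(y)|\ge|g(2y_0)|/y$. So \eqref{growth} gives $y=|G(z(y))|=O(y^\theta)$ as $y\to\infty$, a contradiction.
\end{proof}

\begin{corollary}
Let $S$ be a standard semicircular element, $u>2$ and $r\ne0$. Then $(S+u)^r$ is FID if and only if $r\le1$.
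\end{corollary}

\begin{proof}
Combine Example \ref{ex} (4) with Theorem \ref{never} for $N=1$ and $l=-1$.
\end{proof}

The assumption $u>2$ is needed for the ``only if'' part, since $(S+2)^r$ is FID for $r\ge3$ by \cite[Theorem 3.4]{Has16}.

\begin{thebibliography}{99}
\bibitem{AH13} O. Arizmendi and T. Hasebe, On a class of explicit Cauchy--Stieltjes transforms related to monotone stable and free Poisson laws, Bernoulli 19(5B) (2013), 2750--2767.
\bibitem{BBLS11} S. T. Belinschi, M. Bo\.zejko, F. Lehner and R. Speicher, The normal distribution is $\boxplus$-infinitely divisible, Adv. Math. 226 (2011), 3677--3698.
\bibitem{BV93} H. Bercovici and D. Voiculescu, Free convolution of measures with unbounded support, Indiana Univ. Math. J. 42 (1993), 733--773.
\bibitem{B92} L. Bondesson, Generalized Gamma Convolutions and Related Classes of Distributions and Densities, Lecture Notes in Statistics 76, Springer, 1992.
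\bibitem{BH13} M. Bo\.zejko and T. Hasebe, On free infinite divisibility for classical Meixner distributions, arXiv:1302.4885.
\bibitem{D74} W. F. Donoghue, Monotone Matrix Functions and Analytic Continuation, Springer, 1974.
\bibitem{E12} N. Eisenbaum, Another failure in the analogy between Gaussian and semicircle laws, S\'eminaire de Probabilit\'es XLIV, Lecture Notes in Math. 2046, Springer, 2012, 207--213.
\bibitem{Has14} T. Hasebe, Free infinite divisibility for beta distributions and related ones, Electron. J. Probab. 19 (2014), no. 81, 1--33.
\bibitem{Has16} T. Hasebe, Free infinite divisibility for powers of random variables, ALEA Lat. Am. J. Probab. Math. Stat. 13 (2016), 309--336.
\bibitem{HS} T. Hasebe and K. Szpojankowski, On free generalized inverse Gaussian distributions, arXiv:1710.04572.
\bibitem{MU} J. Morishita and Y. Ueda, Free infinite divisibility for generalized power distributions with free Poisson term, arXiv:1806.07738.
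\bibitem{M53} N. I. Muskhelishvili, Singular Integral Equations, Noordhoff, 1953.
\bibitem{Yu} D. Yu, Higher-order Hankel obstructions to free infinite divisibility for beta distributions, arXiv:2607.17630.
\end{thebibliography}

\end{document}
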